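# How Much Network Complexity Survives Finite Precision? Sharp Limits of the Matching Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baggio and Fabris measure the complexity of a network of first-order linear nodes by a McMillan degree. They show that its maximum over the edge weights is attained on a union of matchings, and also by almost all weights. This paper studies both facts at finite precision, for stable nodes. At a precision of $L$ bits, we count the Hankel singular values of the loop transfer function that exceed $2^{-L}$ times the largest one. First, we prove that any count reached with $L$ bits is reached on a union of matchings with $O(L\log L)$ bits. All but a fraction $\alpha\le 1/16$ of it is reached with $O(L\log(1/\alpha))$ bits. The constants are independent of the graph and of the nodal poles. Then, we construct networks showing that the smaller of these two bounds has the optimal order. On some of them, unit weights reveal every mode with $L$ bits, whereas every union of matchings and, with high probability, independent centered Gaussian weights need $\Omega(L\log L)$ bits.

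## I. Introduction

The number of states needed to describe an interconnected system depends on its graph, on the diversity of its components, and on the accuracy required of the description. Baggio and Fabris [1] introduced an index that accounts for the first two factors: the McMillan degree that remains once the nodal dynamics have been filtered out. They proved that, for almost all weights, it is a sum of matching numbers, one for each group of identical nodes.

This index treats two nodes as different however close their poles are. The authors name its discrete nature as a limitation and ask for measures that respond to the weights. Hankel singular values are the standard quantitative refinement of the McMillan degree [2]. We ask whether matchings and generic weights remain extremal when only the singular values above a given threshold are counted.

Earlier work does not settle this. Structural theory computes exact generic ranks and degrees [3], [4]. Decay estimates for Hankel singular values [5]–[8] use the poles and the rank or singular values of the coupling matrix, rather than its zero pattern. For a coupling of rank $\rho$ and real poles whose ratios are at most $\kappa$, they allow $O(\rho L\log(2\kappa))$ modes at $L$ bits. The closest results come from interpolation theory. Carleson's theorem [9] describes well-conditioned families of scalar exponentials, which corresponds to a single receiving node. The exponents of a Riesz sequence of $\mathbb C^q$-valued exponentials are known to split into $q$ interpolating sequences [10, Ch. II]. For networks, one needs such a splitting to respect a prescribed graph, with constants independent of $q$.

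In this paper, we find the optimal order of precision for this splitting when the nodes are stable and of first order. Suppose that some weights reveal $r$ modes at $L$ bits. In the worst case, revealing $(1-\alpha)r$ modes on a union of matchings takes
$$
\Theta\big(L\,\min\{\log(1/\alpha),\ \log L\}\big)
$$
bits, for $0\le\alpha\le1/16$ and $L\ge64$. Thus the matching formula of [1] has a finite-precision version that is uniform over all network sizes. However, matching the full count turns a tolerance $\varepsilon$ into $\varepsilon^{\Theta(\log\log(1/\varepsilon))}$, and no fixed power of $\varepsilon$ suffices. The extremal networks rely on cancellations between edges, which Gaussian weights destroy. The lower bounds are asymptotic, and we do not optimize constants.

**Organization.** Sec. II states the problem and Sec. III collects the tools. Sec. IV defines the finite-precision index. Sec. V bounds it by matchings. Sec. VI shows that these bounds are sharp, and Sec. VII concludes.

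**Notation.** We write $e_i$ for the canonical basis vectors, $L^2$ for the real space $L^2(0,\infty)$, and $\|\cdot\|$ for Hilbert space and operator norms. An edge $(j,i)$ has *tail* $j$ and *receiver* $i$. Constants in $O$, $\Omega$ and $\Theta$ are absolute.

## II. Problem formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $n$ nodes, and consider
$$
\dot x=(\Gamma+A)x+u,\qquad \Gamma=\mathrm{diag}(\gamma_1,\dots,\gamma_n),
$$
where $A$ is real and $[A]_{ij}=0$ unless $(j,i)\in\mathcal E$. Throughout, we assume that **$\gamma_j<0$ for all $j$**. The filtered system of [1] is
$$
\overline W(s)=(I-Q(s))^{-1},\qquad Q(s)=A(sI-\Gamma)^{-1}.
$$
The index $\varphi$ is the McMillan degree of $\overline W$, which equals that of the loop transfer function $Q$.

Group the nodes according to the value of $\gamma_j$, and let $\mathcal G_p$ contain the edges leaving the $p$-th group. By [1, Prop. 3 and Thm. 4], the maximum of $\varphi$ over the weights is attained almost everywhere and equals
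$$
\varphi_{\mathcal G}=\sum\nolimits_p\nu(\mathcal G_p).\tag{1}
$$
Here $\nu$ is the largest size of a matching, that is, of a set of edges with distinct tails and distinct receivers. Our objective is to determine how far (1) extends when $Q$ need only be described approximately.

## III. Preliminaries

### A. Hankel singular values and exponentials

For $\theta\in\mathbb R$, let $\psi_\theta(t)=\sqrt2\,e^{\theta}\exp(-e^{2\theta}t)$. These are unit vectors of $L^2$ with $\langle\psi_\theta,\psi_\omega\rangle=\operatorname{sech}(\theta-\omega)$. For scalar or vector-valued $f$, put $\hat f(\theta)=\int_0^\infty f\psi_\theta\,dt$. Set
$$
\theta_j=\tfrac12\ln|\gamma_j|,\qquad b_j=\frac{Ae_j}{2|\gamma_j|}.
$$
We call $\theta_j$ the *position* of node $j$.

The Hankel operator of $Q$ is $\sum_j(b_j\psi_{\theta_j})(e_j\psi_{\theta_j})^*$, and the functions $e_j\psi_{\theta_j}$ are orthonormal. Its singular values $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros, are therefore those of the map $U:e_j\mapsto b_j\psi_{\theta_j}$. We write $Y=U^*U$, and note that
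$$
[U^*f]_j=b_j^\top\hat f(\theta_j).
$$

For a finite set $Z\subset\mathbb R$, let $K_Z$ be the Gram matrix of $\{\psi_\zeta\}_{\zeta\in Z}$, and let
$$
\beta_Z(\theta)=\prod\nolimits_{\zeta\in Z}\tanh|\theta-\zeta|.
$$

**Proposition 1** *(Classical facts on exponentials).*

1. The distance from $\psi_\theta$ to the span of $\{\psi_\zeta\}_{\zeta\in Z}$ is $\beta_Z(\theta)$. If $f$ is orthogonal to this span, then $|\hat f|=\beta_Z|\hat g|$ for some $g$ with $\|g\|=\|f\|$.
2. The function $\beta_Z$ is $1$-Lipschitz.
3. $K_Z^{-1}=DK_ZD$, where $D$ is diagonal with entries $\pm1/\beta_{Z\setminus\{\zeta\}}(\zeta)$.
4. Both $\hat f$ and $\hat f'$ have $L^2(\mathbb R)$ norm at most $\sqrt\pi\,\|f\|$.

*Proof.* Fact 1 follows by dividing Laplace transforms by the Blaschke product $\prod_\zeta(s-e^{2\zeta})/(s+e^{2\zeta})$. Fact 2 is the Schwarz–Pick inequality for this product [9]. Fact 3 is the inversion formula for Cauchy matrices [11].

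For fact 4, the Gram kernels of $\psi_\theta$ and $\partial_\theta\psi_\theta$ are $\operatorname{sech}$ and $-\operatorname{sech}''$. Since $|\operatorname{sech}''|\le\operatorname{sech}$ and $\int\operatorname{sech}=\pi$, both convolution operators have norm at most $\pi$. ∎

We also use $v(x)=\log_2\coth x$, with $v(0)=\infty$. Being a positive sum of decaying exponentials, $v$ is decreasing, convex and log-convex. Moreover,
$$
\log_2(1/x)\le v(x)\le\log_2(1+1/x).\tag{2}
$$

### B. Combinatorial notions

We use two standard facts [3]. By König's theorem, the matching number is the least number of tails and receivers that meet all edges. Also, the sets of receivers that can be matched form a matroid.

Write $\widetilde H_q$ for reduced rational homology. We need the topological Hall theorem of Aharoni and Haxell [12], in Meshulam's homological form [13]:

> Let the ground set of a finite simplicial complex be partitioned into classes $E_1,\dots,E_n$. Suppose that, for each nonempty $X\subseteq\{1,\dots,n\}$, the subcomplex induced on $\bigcup_{j\in X}E_j$ has $\widetilde H_q=0$ for all $q\le|X|-2$. Then some face contains exactly one element of each class.

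An *interval complex* is defined by a finite linearly ordered set and a family of intervals $I$ with integer capacities $c_I\ge0$. Its faces are the sets $S$ with $|S\cap I|\le c_I$ for all $I$. The next proof uses the shedding-vertex method of [14].

**Lemma 2** *(Connectivity of interval complexes).* If every maximal face of an interval complex $\mathcal C$ has at least $r$ elements, then $\widetilde H_q(\mathcal C)=0$ for $q\le r-2$.

*Proof.* We use induction on the size of the ground set. The claim is clear if $r\le0$ or if the ground set is a face. Otherwise, among the intervals with $|I|>c_I$, choose one whose last element $e$ comes first. If $\{e\}$ is not a face, remove $e$ and apply induction.

If $\{e\}$ is a face, both the deletion $\mathcal C\setminus e$ and the link $\mathcal C/e$ are interval complexes. Maximal faces of the link have at least $r-1$ elements.

Every maximal face $S$ of the deletion is maximal in $\mathcal C$. Indeed, if $S\cup\{e\}$ were a face, it would omit some $e'\in I$. By the choice of $e$, every interval $I'$ with $|I'|>c_{I'}$ that contains $e'$ also contains $e$. Then $S\cup\{e'\}$ would be a face, a contradiction.

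The claim now follows from the exact sequence
$$
\widetilde H_q(\mathcal C\setminus e)\to\widetilde H_q(\mathcal C)\to\widetilde H_{q-1}(\mathcal C/e).\qquad∎
$$

## IV. Quantifying complexity at finite precision

**Definition 1** *(Finite-precision index).* For $L>0$, let
$$
\varphi^{(L)}=\big|\{r:\sigma_r>2^{-L}\sigma_1\}\big|,
$$
and let $\varphi^{(L)}_{\mathcal G}$ be its maximum over the weights, with $\Gamma$ fixed.

By [2], $\varphi^{(L)}$ is the least McMillan degree of a stable approximation of $Q$ with relative Hankel-norm error at most $2^{-L}$. For a fixed system it equals $\varphi$ once $L$ is large.

**Remark 1** *(Relation with the filtered system).* Scaling $A$ leaves $\varphi^{(L)}$ unchanged. If $\|Q\|_\infty\le1/3$, block-triangular inversion expresses the Hankel operator of $\overline W$ as that of $Q$ multiplied on each side by a compression of $\overline W$. Both compressions have condition number at most $2$. In this regime, using $\overline W$ instead of $Q$ changes the precision by at most two bits. In the networks of Sec. VI we have $\overline W=I+Q$, so the two choices agree for all weights.

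**Definition 2** *(Assignments and loads).* An *assignment* is a set $\mathcal M\subseteq\mathcal E$ of edges with distinct tails. The *load* of $(j,i)\in\mathcal M$ is
$$
\sum_{\substack{(j',i)\in\mathcal M\\ j'\ne j}}v(|\theta_j-\theta_{j'}|)=\sum_{\substack{(j',i)\in\mathcal M\\ j'\ne j}}\log_2\left|\frac{\gamma_j+\gamma_{j'}}{\gamma_j-\gamma_{j'}}\right|.
$$
The *$\Lambda$-bit matching number* $\nu^{(\Lambda)}$ is the largest size of an assignment whose loads are all at most $\Lambda$.

An assignment has finite loads exactly when it is a union of matchings of the graphs $\mathcal G_p$. Hence $\nu^{(\Lambda)}$ equals the right-hand side of (1) for large $\Lambda$. The next lemma, a form of Carleson's theorem, shows that the load measures the precision that an assignment needs.

**Lemma 3** *(Weights supported on an assignment).* Let $\mathcal M$ be an assignment with $N\ge1$ edges.

1. If all loads are at most $\Lambda$, where $\Lambda\ge7$, then some $A$ supported on $\mathcal M$ has $\varphi^{(2\Lambda)}=N$. In particular, $\nu^{(\Lambda)}\le\varphi_{\mathcal G}^{(2\Lambda)}$.
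2. If some load is at least $\Lambda$, then every $A$ supported on $\mathcal M$ has $\varphi^{(\Lambda)}<N$.

*Proof.* For 1), take $b_j=e_i$ for $(j,i)\in\mathcal M$. The nonzero diagonal blocks of $Y$ are the matrices $K_Z$, where $Z$ contains the positions assigned to one receiver.

Since $v(1)>1/3$, a unit interval contains at most $1+3\Lambda$ points of $Z$. Since $2\sum_{q\ge0}\operatorname{sech}q<5$, the row sums give $\|K_Z\|\le5+15\Lambda$. Proposition 1.3 gives $\|K_Z^{-1}\|\le2^{2\Lambda}\|K_Z\|$. Therefore
$$
\sigma_N/\sigma_1\ge2^{-\Lambda}/(5+15\Lambda)>2^{-2\Lambda}.
$$

For 2), we may assume that all $N$ weights are nonzero. If $(j,i)$ has load at least $\Lambda$, then $Ue_j$ is within $2^{-\Lambda}\|b_j\|\le2^{-\Lambda}\sigma_1$ of the span of the other columns. This distance is at least $\sigma_N$. ∎

To bound the index for arbitrary weights, we use an approximate version of a vertex cover.

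**Definition 3** *(Cover).* An *$\eta$-cover* consists of a set $\mathcal D\subseteq\mathcal V$ and finite sets $Z_i\subset\mathbb R$, $i\in\mathcal V$, such that $\beta_{Z_i}(\theta_j)\le\eta$ for every edge $(j,i)$ with $j\notin\mathcal D$. Its size is $|\mathcal D|+\sum_i|Z_i|$.

The estimates of [5], [7] use one rational function for all receivers. A cover uses a different one at each receiver, and the following bound is still independent of $n$.

**Lemma 4** *(Covers bound the singular values).* If there is an $\eta$-cover of size $c$, where $0<\eta\le1/4$, then $\sigma_{c+1}\le6\sqrt\eta\,\sigma_1$ for all weights.

*Proof.* Consider the functions $f$ such that $[U^*f]_j=0$ for $j\in\mathcal D$ and $f_i\perp\psi_\zeta$ for all $i$ and $\zeta\in Z_i$. They form a subspace of codimension at most $c$, so it suffices to bound $U^*$ there. By Proposition 1.1, $|\hat f_i|=\beta_{Z_i}|\hat g_i|$ with $\|g\|=\|f\|$.

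Partition $\mathbb R$ into intervals of length $\eta$, and fix one of them, $I$. Let $J$ contain the nodes outside $\mathcal D$ with position in $I$, and let $C$ have columns $b_j$, $j\in J$. Applying $U^*$ to $z\psi_\omega$, for $z\in\mathbb R^n$ and $\omega\in I$, shows that $\|C\|\le\sigma_1\cosh\eta$.

By Proposition 1.2, $\beta_{Z_i}\le2\eta$ on $I$ for every out-neighbor $i$ of $J$. For $j\in J$ and $\omega\in I$, write
$$
[U^*f]_j=b_j^\top\hat f(\omega)+\int_\omega^{\theta_j}b_j^\top\hat f'.
$$
Minkowski's inequality gives
$$
\|[U^*f]_J\|\le\|C\|\Big(2\eta\|\hat g(\omega)\|+\int_I\|\hat f'\|\Big).
$$
Averaging over $\omega\in I$ and applying Cauchy–Schwarz, we obtain
$$
\|[U^*f]_J\|^2\le\eta\,\sigma_1^2\cosh^2\!\eta\int_I\big(2\|\hat g\|+\|\hat f'\|\big)^2 .
$$
Summing over $I$ and using Proposition 1.4 yields
$$
\|U^*f\|\le3\sqrt{\pi\eta}\,\cosh(\eta)\,\sigma_1\|f\|\le6\sqrt\eta\,\sigma_1\|f\|.\qquad∎
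$$

## V. Finite-precision complexity and network structure

In this section $L$ is a positive integer, and we set
$$
h=2L+7,\qquad\eta=2^{-h},\qquad\text{so that}\quad6\sqrt\eta<2^{-L-1/2}.\tag{3}
$$

Sets of edges with bounded loads do not form a matroid, so König's theorem does not turn covers into assignments directly. We use the topological Hall theorem instead, as was done for chordal conflict graphs in [15].

**Theorem 5** *(Matchings recover the full count).* For every graph and all stable nodal dynamics,
$$
\varphi_{\mathcal G}^{(L)}\le\nu^{(\Lambda)},\qquad\Lambda=h(2\ln h+5)=O(L\log(2L)).
$$

*Proof.* Let $r=\varphi_{\mathcal G}^{(L)}$. By Lemma 4 and (3), every $\eta$-cover has size at least $r$.

For $c=1,\dots,h$, define $w_c$ by $\tanh w_c=2^{-h/c}$. Add $n-r$ dummy receivers, each with an edge from every node of $\mathcal V$. Call a set of edges *sparse* if:

- each dummy receiver has at most one of its edges;
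- for each $c$, each real receiver has at most $c$ of its edges with tail positions in any closed interval of length $w_c$.

Order the edges by receiver and then by tail position. The sparse sets then form an interval complex.

Fix a nonempty $X\subseteq\mathcal V$, and let $S$ be a maximal sparse set of edges with tails in $X$. It has exactly $n-r$ dummy edges. For a real receiver $i$, let $Z_i$ be the set of tail positions of the edges of $S$ into $i$. These positions are distinct, by the constraint with $c=1$.

Consider a real edge $(j,i)$ with $j\in X$. If it belongs to $S$, then $\beta_{Z_i}(\theta_j)=0$. Otherwise, maximality gives some $c$ for which $c$ points of $Z_i$ lie within $w_c$ of $\theta_j$. Then $\beta_{Z_i}(\theta_j)\le(\tanh w_c)^c=\eta$.

Thus the sets $Z_i$ and $\mathcal D=\mathcal V\setminus X$ form an $\eta$-cover, and
$$
r\le(n-|X|)+|S|-(n-r).
$$
This says that $|S|\ge|X|$. By Lemma 2 and the topological Hall theorem, some sparse set has exactly one edge leaving each node. Its real edges form an assignment of size at least $r$.

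It remains to bound the loads. Fix one edge, and list the other positions at its receiver that lie on one side of it, in order of distance. For $c<h$, the $c$-th position is farther than $w_c$ and contributes at most $h/c$. For $qh\le c<(q+1)h$ with $q\ge1$, it is farther than $qw_h=\frac q2\ln3$ and contributes at most
$$
\log_2\frac{1+3^{-q}}{1-3^{-q}}\le3^{1-q}.
$$
Both sides together contribute at most $2h(1+\ln h+3/2)=\Lambda$. ∎

**Remark 2** *(Heterogeneity saturates).* In this assignment, a receiver has at most $h$ tails with $|\gamma_j|$ in any band $[\lambda,3\lambda]$. If all pole ratios are at most $3^q$, for an integer $q\ge1$, the assignment therefore splits into $qh$ matchings. Hence $\varphi^{(L)}_{\mathcal G}$ is at most the value of (1) for some partition of the nodes into at most $q(2L+7)$ groups, however many distinct poles there are.

The factor $\log L$ can be avoided if a small fraction of the modes may be lost.

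**Theorem 6** *(Matchings recover most of the count).* For every graph, all stable nodal dynamics and every integer $m\ge1$,
$$
(1-2^{-m})\,\varphi_{\mathcal G}^{(L)}\le\nu^{(\Lambda)},\qquad\Lambda=30(m+1)(L+4).
$$

*Proof.* Fix weights with $\varphi^{(L)}=r\ge1$.

*Step 1: forming separated groups.* Partition $\mathbb R$ into half-open cells of length $\eta$. Consider the $2^{m+2}$ translates of this partition by multiples of $2^{-m-2}\eta$. Call a node *marginal* if its position lies in the last subinterval of length $2^{-m-2}\eta$ of its cell. Each node is marginal for exactly one translate.

Let the columns of $E\in\mathbb R^{n\times r}$ be the top $r$ orthonormal eigenvectors of $Y$, so that $Y\succeq\sigma_r^2EE^\top$. For some translate, the submatrix $E_0$ of marginal rows has $\operatorname{tr}E_0^\top E_0\le2^{-m-2}r$. The remaining rows have Gram matrix $I-E_0^\top E_0$. The number $r'$ of its eigenvalues that are at least $1/2$ satisfies
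$$
(1-2^{-m-1})r\le r'\le r.
$$
Delete all edges leaving marginal nodes. The $r'$-th singular value is then at least $\sigma_r/\sqrt2$, and the largest does not increase. By Lemma 4 and (3), every $\eta$-cover of the reduced graph has size at least $r'$.

*Step 2: choosing the matchings.* For a cell with center $\omega$, let $\mathcal G_\omega$ contain the remaining edges whose tails lie in that cell. Consider assignments $\mathcal M$ made of one matching $\mathcal M_\omega$ of each $\mathcal G_\omega$. Let $S_i$ be the set of centers $\omega$ such that $\mathcal M_\omega$ matches receiver $i$. For any center $\omega$, put
$$
P_i(\omega)=\sum\nolimits_{\zeta\in S_i\setminus\{\omega\}}v(|\omega-\zeta|).
$$
By (2), each term is at most $h+1$.

Let $\Delta=6(h+1)$. As in a congestion game [16], choose $\mathcal M$ to maximize the potential
$$
(m+1)\Delta\,|\mathcal M|-\sum_i\ \sum_{\{\omega,\zeta\}\subseteq S_i,\ \omega\ne\zeta}v(|\omega-\zeta|).
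$$
Each $\mathcal M_\omega$ is then a maximum-weight matching for the receiver weights $(m+1)\Delta-P_i(\omega)$, which do not depend on $\mathcal M_\omega$. In particular,
$$
P_i(\omega)\le(m+1)\Delta\qquad\text{for }\omega\in S_i.\tag{4}
$$
Let $N=|\mathcal M|$, and let $N_s$ count the pairs $(i,\omega)$ with $\omega\in S_i$ and $P_i(\omega)\ge s\Delta$. Thus $N_0=N$.

*Step 3: constructing covers.* Fix $s\in\{1,\dots,m+1\}$. Call an edge of $\mathcal G_\omega$ with receiver $i$ *light* if $P_i(\omega)<s\Delta$, and *heavy* otherwise.

Light edges have positive weight, larger than that of any heavy edge. By the matroid exchange property, the light edges of $\mathcal M_\omega$ form a maximum matching among the light edges of $\mathcal G_\omega$. Apply König's theorem in each cell. Put the selected tails in $\mathcal D$, and put $\omega$ in $Z_i$ for each selected receiver $i$. This covers all light edges at a cost of $N-N_s$.

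To cover the heavy edges into $i$, split $S_i$ into
$$
S'=\{\zeta\in S_i:P_i(\zeta)\ge(s-1)\Delta\},\qquad S''=S_i\setminus S'.
$$
Let $\omega$ be a center with $P_i(\omega)\ge s\Delta$, so that $\omega\notin S''$. Set aside the nearest point of $S''$ on each side of $\omega$, where one exists. The contribution of the rest of $S''$ at $\omega$ is at most its contribution at one of the points set aside. This follows from convexity of $v$ if there are two such points, and from monotonicity if there is one.

Hence $S''$ contributes at most $(s-1)\Delta+2(h+1)$ to $P_i(\omega)$. It follows that $S'\setminus\{\omega\}$ contributes at least $4(h+1)$.

Add to $Z_i$ the second, fourth, sixth, … points of $S'$ in increasing order. On each side of $\omega$, kept and omitted points alternate, and their contributions decrease with distance. The omitted points therefore contribute at most $2(h+1)$ more than the kept ones, so the kept ones contribute at least $h+1$. Thus $\beta_{Z_i}(\omega)\le\eta/2$, and $\beta_{Z_i}\le\eta$ on the whole cell by Proposition 1.2.

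All heavy edges are now covered, at a cost of at most $N_{s-1}/2$. By Step 1,
$$
r'-N\le\tfrac12N_{s-1}-N_s .
$$
Multiplying by $2^s$ and summing over $s$ gives $(2^{m+2}-2)(r'-N)\le N$. If $N<r'$, this yields $r'-N\le2^{-m-1}r$. In either case $N\ge(1-2^{-m})r$.

*Step 4: bounding the loads.* Nodes whose cell centers are at distance $x\ge2\eta$ are themselves at distance at least $x-\eta$. By log-convexity,
$$
v(x-\eta)/v(x)\le v(\eta)/v(2\eta)\le2,
$$
where the last step uses $\tanh^2(2\eta)\le4\tanh^2\eta\le\tanh\eta$.

An edge of $\mathcal M$ shares its receiver with at most two edges from adjacent cells. Their tails are at distance at least $2^{-m-2}\eta$ from its own. By (2) and (4), its load is at most
$$
2(m+1)\Delta+2(h+m+3)\le30(m+1)(L+4).\qquad∎
$$

## VI. Limits of the matching characterization

At finite precision, a node can profit from using several outgoing edges at once. This already happens with eight nodes.

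**Example 1** *(Six sources and two sinks).* Let $\delta>0$ be small. Sources at positions $0$ and $\delta^2$ feed sink 1, sources at $\pm2\delta$ feed sink 2, and sources at $\pm\delta$ feed both.

An assignment of all six sources either sends a shared source to sink 1 or sends four sources to sink 2. In both cases some load is at least $\log_2(1/(6\delta^3))$. Hence $\sigma_6\le6\delta^3\sigma_1$ for all weights supported on an assignment.

Now take $b_j=e_2\pm\sqrt\delta\,e_1$ for the sources at $\pm\delta$, and $b_j=e_1$ or $e_2$ for the others. For a unit vector $y\in\mathbb R^6$, solve the six equations $b_j^\top p(\theta_j)=y_j$ with
$$
p(\theta)=(a_0+a_1\theta+a_2\theta^2,\ c_0+c_1\theta+c_2\theta^2)^\top.
$$
Taking sums and differences of the equations at opposite positions, we find in turn
$$
a_0=O(1),\quad c_1=O(\delta^{-1}),\quad a_2=O(\delta^{-5/2}),\quad a_1=O(\delta^{-2}),\quad c_0,\,\delta^2c_2=O(\delta^{-1/2}).
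$$
The function $\psi_\theta$ and its first two $\theta$-derivatives at $0$ are linearly independent. So there is $f$ of norm $O(\delta^{-5/2})$ such that $\hat f$ has quadratic Taylor polynomial $p$. Then $U^*f=y+O(\delta^{1/2})$, which gives $\|Uy\|=\Omega(\delta^{5/2})$. These weights have $\sigma_6/\sigma_1=\Omega(\delta^{5/2})$, beyond the reach of any assignment.

The next construction makes the ratio between the two exponents unbounded.

**Theorem 7** *(Unit weights outperform matchings and Gaussian weights).* Let $d\ge1$ and $L\ge4^{d+2}$ be integers. There is a network made of $r\le8^d$ sources and $2^d$ sinks, with out-degrees at most two and poles in $[-2,-1]$, with the following properties.

1. If all edge weights equal $1$, then $\varphi^{(L)}=r=\varphi_{\mathcal G}$.
2. $\nu^{(\Lambda)}<r$ for every $\Lambda<dL/16$. Every $A$ supported on an assignment has $\varphi^{(dL/16)}<r$.
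3. If $d\ge16$ and the weights are independent centered Gaussian variables with arbitrary positive variances, then $\varphi^{(dL/32)}<r$ with probability at least $1-2^{-L}$.

*Proof.* For $t=1,\dots,d$, let
$$
\ell_t=L/4^{t+1}\ge4,\qquad\delta_t=2^{-\ell_t},
$$
and let $\delta_0=0$. Then $\delta_{t-1}\le\delta_t/6$ and $\delta_d\le1/16$.

The sinks are the vertices $i\in\{0,1\}^d$ of the cube, each with pole $-1$. Put $c_t(i)=\sum_{s>t}i_s\delta_s$. There are two kinds of sources.

- Each sink $i$ has an *anchor*, of level $0$, which feeds only $i$ and has position $c_0(i)$.
- Each cube edge $\{i,i'\}$ in direction $t$ has a *pool* of $4^t$ sources, of level $t$, which feed both $i$ and $i'$. Their positions are $c_t(i)+\delta_t(2+q4^{-t})$, for $q=1,\dots,4^t$. Note that $c_t(i)=c_t(i')$.

The number of sources is $r=2^d\big(1+\frac23(4^d-1)\big)\le8^d$. If a source $j$ of level $t$ feeds $i$, induction on $s$ gives
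$$
0\le\theta_j-c_s(i)\le\begin{cases}3\delta_s,&s=t,\\ \frac32\delta_s,&s>t.\end{cases}\tag{5}
$$
In particular $0\le\theta_j\le3/16$, so $1\le|\gamma_j|\le2$. Sinks give zero columns of $U$. We omit these columns, so that $Y$ is $r\times r$.

*Proof of 1).* Fix a source $j$ of level $t$ and a sink $i$ that it feeds. Let $R$ be the subcube of sinks that agree with $i$ in coordinates $1,\dots,t$. Let $J$ contain the sources other than $j$ that have level at most $t$ and feed $R$. We bound $\sum_{j'\in J}v(|\theta_j-\theta_{j'}|)$ in three parts, using (2) and (5). The first two parts are absent when $t=0$.

- *The pool of $j$.* With $p=4^t$, we have $(q-1)!\,(p-q)!\ge p^{p-1}(2e)^{-p}$. The other members of the pool therefore contribute at most $p(\ell_t+1+\log_2(2e))\le2p\ell_t=L/2$.
- *Lower levels at $i$.* There are at most $4^t/3$ such sources. Each is at distance at least $\delta_t/2$ and contributes at most $\ell_t+2\le\frac32\ell_t$. Their total is at most $L/8$.
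- *Other sinks of $R$.* For $s>t$, there are $2^{s-t-1}$ sinks in $R$ whose last coordinate differing from $i$ is $s$. Each is fed by at most $\frac434^t$ sources of $J$, all at distance at least $\delta_s-3\delta_{s-1}\ge\delta_s/2$. Their total is at most $\sum_{s>t}2^{s-t}4^t\ell_s\le L/4$.

The sum is at most $7L/8$. By Proposition 1.1, there is a unit $g\in L^2$ with $\hat g(\theta_{j'})=0$ for $j'\in J$ and $\hat g(\theta_j)\ge2^{-7L/8}$.

Define $f_{i'}=(-1)^{i'_1+\dots+i'_d}g$ for $i'\in R$, and $f_{i'}=0$ otherwise. A source of level above $t$ feeds either no sink of $R$ or two sinks of $R$ with opposite signs. Its two weights are equal, so its entry of $U^*f$ vanishes. The entries of all other sources except $j$ vanish by the choice of $g$ and $R$.

Since $|[U^*f]_j|\ge2^{-7L/8}/4$ and $\|f\|\le2^{d/2}$, the distance from $Ue_j$ to the span of the other columns is at least $2^{-7L/8-d/2-2}$. The inverse squares of these distances are the diagonal entries of $Y^{-1}$. As $\operatorname{tr}Y\le r/2$,
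$$
(\sigma_1/\sigma_r)^2\le\operatorname{tr}Y\,\operatorname{tr}Y^{-1}\le2^{7d+3+7L/4}<2^{2L}.
$$

*Proof of 2).* An assignment of size $r$ sends every anchor to its own sink. By (5), a source of level $t\ge1$ lies within $3\delta_t$ of the anchor of whichever sink it is assigned to. It adds at least $\ell_t-2\ge\ell_t/2$ to the load of that anchor. The anchor loads therefore sum to at least
$$
\sum_{t=1}^d2^{d-1}4^t\,\frac{\ell_t}2=2^d\,\frac{dL}{16}.\tag{6}
$$
Some anchor has load at least $dL/16$. This proves the first claim, and Lemma 3.2 gives the second.

*Proof of 3).* Let $Y_0$ be the Gram matrix of the pool columns of $U$. Let $Y_1$ be that of all $r$ columns, with the anchor columns normalized to unit length. The Schur complement of $Y_0$ in $Y$ has $2^d$ eigenvalues, each at least $\sigma_r^2$. Each anchor column has norm at most $\sigma_1$. Hence, whenever $\det Y_0>0$,
$$
(\sigma_r/\sigma_1)^{2^{d+1}}\le\det Y_1/\det Y_0 .\tag{7}
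$$

A Gram determinant is the squared norm of the exterior product of the columns. Expand this product over the assignments $\pi$ of all pool sources. Distinct assignments have uncorrelated coefficients, so
$$
\mu:=\mathbb E\det Y_0=\sum_\pi w_\pi\prod_i\det K_{Z_i(\pi)}>0.
$$
Here $w_\pi$ is the product of the variances of the selected entries of the vectors $b_j$, and $Z_i(\pi)$ contains the positions assigned to $i$, which are distinct. Adding the anchors multiplies the term of $\pi$ by $\prod_i\beta_{Z_i(\pi)}(c_0(i))^2$. With $z=2^ddL/32$, (6) gives
$$
\mathbb E\det Y_1\le2^{-4z}\mu.\tag{8}
$$

To bound $\det Y_0$ from below, we adapt an argument of Barvinok [17]. A nonzero positive semidefinite quadratic form $F$ in a centered Gaussian vector is its mean times a convex combination of squares of standard Gaussians $\xi$. By Jensen's inequality,
$$
\mathbb EF^{-1/4}\le(\mathbb EF)^{-1/4}\,\mathbb E|\xi|^{-1/2}\le2(\mathbb EF)^{-1/4}.
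$$
Reveal the pool columns one at a time. At each step, the conditional expectation of $\det Y_0$ is almost surely such a form in the newly revealed weights. It follows that
$$
\mathbb E(\det Y_0)^{-1/4}\le2^r\mu^{-1/4}.\tag{9}
$$

By (8), (9) and Markov's inequality, we have $\det Y_1\le2^{-3z}\mu$ and $\det Y_0\ge2^{-z}\mu$ outside an event of probability at most $2^{-z}+2^{r-z/4}$. For $d\ge16$ we have $r\le2^dL/16\le z/8$, so this probability is at most $2^{-L}$. Outside that event, (7) gives $\sigma_r/\sigma_1\le2^{-dL/32}$. ∎

We conclude by combining the upper and lower bounds.

**Corollary 8** *(Sharp precision of the matching formula).* For an integer $L\ge64$ and $0\le\alpha\le1/16$, let $\Lambda^*(L,\alpha)$ be the infimum of the values $\Lambda$ such that $\nu^{(\Lambda)}\ge(1-\alpha)\varphi^{(L)}_{\mathcal G}$ for all graphs and all stable nodal dynamics. Then
$$
\Lambda^*(L,\alpha)=\Theta\big(L\min\{\log(1/\alpha),\ \log L\}\big),
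$$
with $\log(1/0)=\infty$. The same holds if $\nu^{(\Lambda)}$ is replaced by the largest $\varphi^{(\Lambda)}$ over weights supported on an assignment.

*Proof.* The upper bound follows from Theorem 5 and, for $\alpha>0$, from Theorem 6 with $m=\lceil\log_2(1/\alpha)\rceil$.

For the lower bound, take the largest $d$ with $4^{d+2}\le L$ and $8^{-d}>\alpha$. Then $d\ge1$, and $d$ has the order of the minimum in the statement. In the network of Theorem 7, every $\Lambda<dL/16$ gives $\nu^{(\Lambda)}\le r-1<(1-\alpha)r$.

The last claim follows from Lemma 3.1 and Theorem 7.2. ∎

## VII. Conclusions and future work

For stable first-order nodes, we have determined, up to absolute constants, the precision at which the matching formula of [1] remains valid. Matchings recover any fixed fraction, short of the whole, of the largest attainable complexity with a constant factor more bits. Recovering all of it costs a factor $\Theta(\log L)$ in the worst case. Genericity is also limited: on the extremal networks, Gaussian weights attain the exact index almost surely, yet with high probability they need $\Omega(\log L)$ times as many bits as unit weights to reveal it.

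Several questions remain open. The proof of Theorem 5 is topological and gives no efficient algorithm. Our upper bounds use the ordering of real poles, so oscillatory nodes would need another argument. Finally, under strong feedback the Hankel singular values of $\overline W$ need not be comparable to those of $Q$, and their dependence on the graph remains to be described.
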